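\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Global Convergence of Population-Based Stochastic Optimization on Non-Compact Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when Extended Riemannian Stochastic Derivative-Free Optimization (Extended RSDFO), the algorithm of Fong and Ti\v{n}o, converges globally on non-compact manifolds, and how fast. Their convergence theorem requires a compact manifold and an exploration step in every iteration, and gives no rate.

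We first prove two series tests for the explored region to become dense almost surely. Let $n$ be the dimension, $r$ the search radius and $\rho$ the distance from a base point, and let the exploration probability be bounded below. On a complete manifold, the tests hold for every objective if $\Ric\ge-(\log\log\rho)^2/((n-1)r^2)$ at infinity, and for objectives with a bounded initial superlevel set if $\Ric\ge-(\log\rho)^2/((n-1)r^2)$. Both tests and both constants are sharp.

We then bound the number of iterations under bounded geometry. For the second class of objectives it is at most a constant times the volume of a ball, which is optimal among all black-box methods when the volume is doubling. For arbitrary objectives it is exponential in the distance to the optimum, and this occurs even in the plane.

In particular, on Jacob's ladder the algorithm finds an $\varepsilon$-optimum of an $L$-Lipschitz objective whose initial superlevel set lies within distance $R$ in $O(RL^2/\varepsilon^2)$ iterations, which is optimal.
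\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the black-box problem
\begin{align*}
\max_{x\in M}f(x)\quad,
\end{align*}
where $M$ is a connected Riemannian manifold that need not be compact. No embedding of $M$ is given, and the optimizer discovers $M$ by moving along short geodesics.

Global guarantees for derivative-free methods have been obtained in two ways.

The first assumes access to the whole search space from the start. Random search converges if it keeps sampling every set of positive measure \cite{SW}, and restarts of full support give convergence over orthonormal matrices \cite{KRD}. Methods built on a given hierarchical partition admit rates that depend on the objective \cite{BGV,BCG}.

The second uses only local operations on the manifold. Huang, Kim and Park \cite{HKP} prove mean-field convergence of intrinsic consensus-based optimization under bounded curvature, with dynamics cut off outside a ball smaller than the injectivity radius. Extended RSDFO, due to Fong and Ti\v{n}o \cite{FT} (see also \cite{FTbook}), has no such cut-off. It combines local searches with exploration points drawn uniformly from the boundary of the region explored so far. Its convergence theorem \cite[Theorem 8.1]{FT} says that if $M$ is compact and every iteration draws an exploration point, then after finitely many steps the search balls cover $M$ and the best of them is retained.

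That theorem does not reach Jacob's ladder, the non-compact surface that motivates the algorithm, and to our knowledge no non-compact version is known. The difficulty is that the boundary of the explored region may grow so quickly that a given part of it is never sampled.

We resolve this for the algorithm as published, with an arbitrary local search. Convergence means that the explored region becomes dense. Call $f$ \emph{confining} if the points at least as good as the worst point of the initial region form a bounded set. For such $f$, and local searches that terminate, density gives the finite-step conclusion of \cite{FT} itself (Proposition \ref{prop:finite}). Our results are as follows.
\begin{enumerate}
\item We give series tests for almost sure convergence (Theorem \ref{thm:main}), and show that they are necessary for convergence on all manifolds with a given Ricci lower bound (Theorem \ref{thm:sharp}).
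\item We bound the number of iterations (Theorem \ref{thm:rate}), with matching lower bounds (Proposition \ref{prop:minimax}, Theorem \ref{thm:slow}).
\end{enumerate}
Table \ref{table:summary} summarizes them.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
 & Arbitrary objective & Confining objective\\ \hline
Convergence test & $\sum_k\frac{\tau(k)}{k\,a(k)}=\infty$ & $\sum_k\tau(k)=\sum_k\frac1{a(k)}=\infty$\\ \hline
Ricci threshold & $-\frac{(\log\log\rho)^2}{(n-1)r^2}$ & $-\frac{(\log\rho)^2}{(n-1)r^2}$\\ \hline
Iterations to explore $B(o,R)$ & $\exp\big(\frac{CR}{r\tau_*}\big)$ & $\frac{C\vol B(o,CR)}{\tau_*r^n}$\\ \hline
\end{tabular}
\caption{Here $\tau(k)$ is the exploration probability and $a(s)$ bounds the area of a search sphere centred within distance $s$ of the base point $o$. The last two rows assume $\tau(k)\ge\tau_*>0$, and the last row assumes bounded geometry.}
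\label{table:summary}
\end{table}

The explored region is an off-lattice relative of the Eden model \cite{Eden}; see \cite{Deijfen} for a continuum growth model in $\mathbb{R}^n$ and \cite{HMQW} for tessellated manifolds. The test $\sum1/a(k)=\infty$ is an analogue of the explosion criterion of Pemantle and Peres \cite{PP} for trees. We borrow their weighting of generations, their summation by parts and their greedy argument. Our process differs in that balls overlap, and a local search that depends on $f$ keeps inserting further balls.

The paper is arranged as follows.

In Section \ref{sec:prelim}, we collect the geometric and probabilistic tools.

In Section \ref{sec:algo}, we describe the algorithm and the convergence condition.

In Section \ref{sec:conv}, we prove the convergence tests.

In Section \ref{sec:rate}, we prove the iteration bounds and apply them to Jacob's ladder.

In Section \ref{sec:sharp}, we show that the tests and the exponential bound are sharp. Two geometric lemmas are proved in the appendices.

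\section{Preliminaries from Riemannian geometry and probability}
\label{sec:prelim}

Let $M$ be a connected Riemannian manifold without boundary, of dimension $n\ge2$. Write $B(x,s)$ for the closed metric ball. Fix $o\in M$, and put $\rho=d(o,\cdot)$ and $V(s)=\vol B(o,s)$. We write $|A|$ for the $(n-1)$-dimensional Hausdorff measure of $A$, and $\omega$ for the area of the unit sphere of $\mathbb{R}^n$.

Fix $r>0$. A \textbf{radius function} is a Borel map $j:M\to(0,r]$, bounded below by a positive constant on each compact set, such that $j_x\le\operatorname{inj}(x)$ and $\exp_x$ is defined on the closed ball of radius $j_x$. The \textbf{search ball} and \textbf{search sphere} at $x$ are
\begin{align*}
B_x:=B(x,j_x)\quad,\qquad S_x:=\exp_x\{v:\|v\|=j_x\}\supseteq\partial B_x\quad.
\end{align*}

\subsection{Areas of boundaries}

In polar coordinates about $z$, write the volume form as $J_z(t,\theta)\,dt\,d\theta$ up to the cut time. We use four standard facts \cite{Chavel,Federer}. The first three concern complete $M$, and $\sinh(\kappa t)/\kappa$ means $t$ when $\kappa=0$.
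\begin{description}
\item[(G1)] (Bishop--Gromov) If $\Ric\ge-(n-1)\kappa^2$ along a minimizing geodesic from $z$, then $J_z(t,\theta)/(\sinh(\kappa t)/\kappa)^{n-1}$ is non-increasing along it and at most $1$.
\item[(G2)] (G\"unther) If $M$ is simply connected with non-positive curvature, then $\rho$ is convex. If moreover the sectional curvatures on $B(z,t)$ are at most $-\mu^2$, then $J_z(t,\theta)\ge(\sinh(\mu t)/\mu)^{n-1}$.
\item[(G3)] Let $A$ be a Borel subset of a finite union of search spheres. Suppose that for each $\theta\in\Theta$ we have $\exp_z(s(\theta)\theta)\in A$, with $s(\theta)>0$ measurable and below the cut time. Then $|A|\ge\int_\Theta J_z(s(\theta),\theta)\,d\theta$. This is the area formula for the radial projection, whose Jacobian is at most $1/J_z$.
\item[(G4)] Let $Q$ be a closed coordinate ball, and let $D,D'\subset Q$ be closed coordinate balls of equal radius. There is $c>0$ such that $|\partial W\cap Q|\ge c$ for every closed $W$ that contains $D$ and misses $D'$. Indeed, every segment from $D$ to $D'$ parallel to the line of centres meets $\partial W$, and projection along this line is Lipschitz.
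\end{description}
By (G4) and connectedness, a non-empty finite union $W\ne M$ of search balls has $0<|\partial W|<\infty$.

The next lemma bounds the boundary area in a compact region, however many balls are placed there. It is a Riemannian form of the known reverse isoperimetric inequality for parallel sets \cite{Jog,Nayar}.

\begin{lemma}
\label{lem:area}
Let $M$ be complete, $K$ compact, and $K^r$ the closed $r$-neighbourhood of $K$. Suppose $j\ge j_0>0$ on $K$ and $\Ric\ge-(n-1)\kappa^2$ on $K^r$. For every finite $X\subset M$, with $W=\bigcup_{x\in X}B_x$,
\begin{align*}
\Big|\partial W\cap\bigcup_{x\in X\cap K}S_x\Big|\le b(K):=\frac2{j_0}\Big(2\cosh\frac{\kappa r}2\Big)^{n-1}\vol(K^r)\quad.
\end{align*}
\end{lemma}
\begin{proof}
See \ref{app:area}.
\end{proof}

\subsection{A counting inequality}

Ville's inequality states that a non-negative supermartingale $Y$ satisfies $\PP(\sup_kY_k\ge\lambda)\le\EE Y_0/\lambda$. We need the following standard consequence.

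\begin{lemma}
\label{lem:count}
Let $(\FF_k)$ be a filtration, $G_k\in\FF_{k+1}$, $p_k=\PP(G_k\mid\FF_k)$ and $u>0$. With probability at least $1-e^{-u}$,
\begin{align*}
\sum_{i<k}p_i\le2\sum_{i<k}\one_{G_i}+2u\qquad\text{for all }k\quad.
\end{align*}
In particular, almost surely on $\{\sum_kp_k=\infty\}$, infinitely many $G_k$ occur.
\end{lemma}
\begin{proof}
We have $\EE[\exp(-\one_{G_k})\mid\FF_k]=1-(1-e^{-1})p_k\le e^{-p_k/2}$. Apply Ville's inequality to $\exp\sum_{i<k}(p_i/2-\one_{G_i})$.
\end{proof}

\section{Extended RSDFO on Non-Compact Manifolds}
\label{sec:algo}

In this section we list the properties of Extended RSDFO \cite[Algorithm 3]{FT} that we use, and formulate global convergence without compactness.

\subsection{Evolutionary Step}

Let $f$ be Borel and locally bounded. The parameters are a radius function $j$, positive integers $m=N_{random}$ and $N_{cull}$, and a non-increasing schedule $0<\tau(k)\le1$. Each centroid $x$ carries a probability measure on $B_x$, fixed when $x$ is created. Its \textbf{expected fitness} $E_x$ is the mean of $f$ under this measure. The measure may be that of a Monte Carlo sample.

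At the start of iteration $k\ge0$, let $X_A^k$ be the family of all centroids created so far, $X^k$ the retained ones, and $\FF_k$ the history. The initial family $X^0=X_A^0$ is deterministic and has $N_0\ge N_{cull}$ members. The \textbf{explored region} is $W^k=\bigcup_{x\in X_A^k}B_x$. If $W^k=M$, the run stops and its state is frozen. Otherwise:
\begin{description}
\item[(A1)] A number $\nu_k\le m$ of \textbf{exploration points} is drawn, where $\tau_k:=\PP(\nu_k\ge1\mid\FF_k)\ge\tau(k)$. Given $\FF_k$ and $\nu_k$, each is uniform on $\partial W^k$ with respect to $|\cdot|$. They become centroids.\footnote{The inequality $\tau_k\ge\tau(k)$ holds whether repeated draws of a retained centroid are discarded or redrawn. Exploration points count as centroids, as in the proof of \cite[Theorem 8.1]{FT}.}
\item[(A2)] At most $m$ of the retained centroids and new exploration points each produce one \textbf{offspring}, a new centroid in the search ball of its parent. The rule that does this, the \textbf{core}, is arbitrary.
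\item[(A3)] The $N_{cull}$ fittest among $X^k$ and the new centroids form $X^{k+1}$.
\end{description}
An iteration thus adds at most $2m$ centroids, each within $2r$ of $X_A^k$. By (A3), $E^k_{\max}:=\max_{x\in X^k}E_x$ is the best fitness in $X_A^k$. It increases to $E^*$, the supremum of $E_x$ over all centroids of the run.

\subsection{The Clock of the Exploration Distribution}

We measure time by the \textbf{clock}
\begin{align*}
h_k:=\frac{\tau_k}{|\partial W^k|}\quad,\qquad t_k:=\sum_{i<k}h_i\quad,
\end{align*}
with $h_k:=1$ once the run has stopped. Note that $t_{k+1}$ is $\FF_k$-measurable. Let $A$ be a Borel set determined by $\FF_k$, and let $\nu_k(A)$ count the exploration points of iteration $k$ in $A$. By (A1),
\begin{align}
\label{eqn:clock}
h_k|A\cap\partial W^k|\le\PP(\nu_k(A)\ge1\mid\FF_k)\le\EE[\nu_k(A)\mid\FF_k]\le mh_k|A\cap\partial W^k|\quad.
\end{align}
So in clock time, each piece of the boundary is sampled at a rate comparable to its area.

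If $y$ is an exploration point and $y'$ is one from a later iteration, then $y'$ is not interior to $B_y$, so $d(y,y')\ge j_y$. As observed in \cite{FT} for compact $M$, this gives:
\begin{description}
\item[(S)] A compact set receives exploration points in only finitely many iterations.
\end{description}

\subsection{The Convergence Condition}

\begin{definition}
A run is \textbf{exhaustive} if $W^\infty:=\bigcup_kW^k$ is dense in $M$. The objective is \textbf{$R$-confining} if $X^0$ and $\{f\ge\inf_{W^0}f\}$ lie in $B(o,R)$, and \textbf{confining} if this holds for some $R$.
\end{definition}

Every retained centroid has fitness at least $\inf_{W^0}f$, so its ball meets $\{f\ge\inf_{W^0}f\}$. Hence for $R$-confining $f$,
\begin{align}
\label{eqn:confine}
X^k\subset B(o,R+r)\qquad\text{for all }k\quad.
\end{align}

\begin{proposition}
\label{prop:finite}
Consider an exhaustive run.
\begin{enumerate}
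\item For each compact $K$ and $\eta>0$, there is a finite $N$ such that every $z\in K$ satisfies $d(z,W^N)<\eta$ and $E^N_{\max}\ge\inf_{B(z,2r+\eta)}f$.
\item Suppose $M$ is complete, $f$ is confining, and local searches terminate, meaning that every centroid has finitely many descendants under (A2). Then every compact set lies in some $W^N$, and $E^N_{\max}=E^*$ for some finite $N$.
\end{enumerate}
\end{proposition}
\begin{proof}
The open sets $\{d(\cdot,W^k)<\eta\}$ increase and cover $M$, so one of them contains $K$. A search ball within $\eta$ of $z$ lies in $B(z,2r+\eta)$. This proves the first part.

For the second, let $y$ be an exploration point such that $y$ or a descendant of $y$ is ever retained. Then $y$ or its offspring is retained in the iteration in which $y$ is drawn, so $y\in B(o,R+2r)$ by \eqref{eqn:confine}. By (S) there are finitely many such $y$. Hence only finitely many centroids are ever retained, and they have finitely many offspring. In particular $E^k_{\max}$ is eventually constant.

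All other centroids lie within $r$ of an exploration point, with at most $2m$ per iteration. By (S), a compact set therefore meets only finitely many search balls. So $W^\infty$ is closed, hence equal to $M$, and each compact set lies in some $W^N$.
\end{proof}

The second part is the conclusion of \cite[Theorem 8.1]{FT}, where we read $E^*$ as in the last step of its proof: the search balls cover $M$, and the best of them is retained after finitely many steps. If $M$ is compact and $\sum\tau(k)=\infty$, then by (S) and Lemma \ref{lem:count} the run stops almost surely, which recovers that theorem.

\section{Convergence of Extended RSDFO on Connected Riemannian Manifolds}
\label{sec:conv}

The idea is that a run is exhaustive whenever its clock diverges. After $k$ iterations there are $O(k)$ spheres, all within distance $O(k)$ of $o$, and this gives a first test. If $f$ is confining, the retained centroids stay in a compact set, where their offspring contribute bounded area. The clock can then converge only if the exploration points reach infinity in finite clock time, and excluding this gives a second test.

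Let $a:[0,\infty)\to(0,\infty)$ be non-decreasing, with
\begin{align*}
|S_x|\le a(\rho(x))\qquad\text{for all }x\in M\quad.
\end{align*}

\begin{theorem}
\label{thm:main}
For every core, Extended RSDFO is almost surely exhaustive in each of the following cases.
\begin{enumerate}
\item[(i)] $M$ is connected, $f$ is arbitrary, and $\displaystyle\sum_{k\ge1}\frac{\tau(k)}{k\,a(k)}=\infty$.
\item[(ii)] $M$ is connected and complete, $f$ is confining, and $\displaystyle\sum_{k\ge1}\tau(k)=\sum_{k\ge1}\frac1{a(k)}=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rmk:scale}
Neither test changes if $a(k)$ is replaced by $a(\lambda k+c)$, with $\lambda>0$ and $c\ge0$. For (ii) this is the integral test. For (i), Cauchy condensation replaces $\sum\tau(k)/(ka(\lambda k))$ by $\Sigma(\lambda)=\sum_{i\ge0}\tau(2^i)/a(\lambda2^i)$. Monotonicity of $\tau$ and $a$ gives $\Sigma(2\lambda)\le\Sigma(\lambda)\le\tau(1)/a(\lambda)+\Sigma(2\lambda)$, so convergence does not depend on $\lambda$. Finally $\lambda k\le\lambda k+c\le(\lambda+c)k$.
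\end{remark}

\subsection{Detailed Proof of the Convergence Tests}

\begin{proposition}
\label{prop:clock}
Almost surely on $\{t_\infty=\infty\}$, the run is exhaustive.
\end{proposition}
\begin{proof}
Fix a countable atlas, and consider the triples $(Q,D,D')$ of (G4) with rational centres and radii. Suppose the closure of $W^\infty$ is not $M$. Since $M$ is connected, this closure has a boundary point. Every neighbourhood of that point contains an interior point of a search ball, and a point outside the closure. Hence for one of the countably many triples and some $k_0$,
\begin{align*}
D\subset W^{k_0}\quad\text{and}\quad D'\cap W^\infty=\emptyset\quad.
\end{align*}
On this event, (G4) and \eqref{eqn:clock} give $\PP(\nu_k(Q)\ge1\mid\FF_k)\ge ch_k$ for all $k\ge k_0$. If also $t_\infty=\infty$, then by Lemma \ref{lem:count} the set $Q$ almost surely receives exploration points in infinitely many iterations. This contradicts (S).
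\end{proof}

We next bound the distance that exploration can travel in a given clock time. The weights and the summation by parts are adapted from the proof of \cite[Theorem 3]{PP}.

\begin{lemma}
\label{lem:speed}
Let $M$ be complete and $f$ be $R$-confining. For $t>0$ and $\delta\in(0,1)$, put
\begin{align*}
b=b(B(o,R+2r))\quad,\quad a_g=2a(R+2r(g+1))\quad,\quad u=\log(1+mbt/\delta)\quad.
\end{align*}
With probability at least $1-\delta$, every exploration point $y$ drawn in an iteration $k$ with $t_{k+1}\le t$ satisfies $\rho(y)\le R+2r(g+1)$ for some integer $g\ge1$ with
\begin{align}
\label{eqn:speed}
\sum_{i=1}^{g-1}\frac1{a_i}\le emt+\frac u{a_1}\quad.
\end{align}
\end{lemma}
\begin{proof}
We divide the centroids into groups. The \emph{root} consists of $X^0$ and all offspring of retained centroids. By \eqref{eqn:confine} it lies in $B(o,R+2r)$. A \emph{family} consists of an exploration point and the offspring, if any, that it produces in the iteration in which it is drawn.

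Assign each point of $\partial W^k$ to the root if it lies on a sphere of the root. Otherwise assign it to the oldest family on whose spheres it lies, with ties broken by a fixed order. A new family is a \emph{child} of the group that owns its exploration point. Children of the root have generation $1$, and generations increase by one from parent to child.

By induction, a family of generation $g$ lies in $B(o,R+2r(g+1))$, so it owns area at most $a_g$. The root owns area at most $b$, by Lemma \ref{lem:area}. By \eqref{eqn:clock}, the conditional expected numbers of their children in iteration $k$ are at most $ma_gh_k$ and $mbh_k$ respectively.

We now give each family a weight. In iteration $k$, the weight of each existing family of generation $g$ is multiplied by $\exp(-ema_gh_k)$. Each of its new children then receives $e$ times this updated weight. New children of the root receive weight $1$. Let $Z_k$ be the total weight at the start of iteration $k$. Since $e^{-s}(1+s)\le1$,
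\begin{align*}
\EE[Z_{k+1}\mid\FF_k]\le Z_k+mbh_k\quad,\qquad Z_0=0\quad.
\end{align*}
The time $\sigma=\inf\{k:t_{k+1}>t\}$ is a stopping time, and $Z_{k\wedge\sigma}+mb(t-t_{k\wedge\sigma})$ is a non-negative supermartingale that starts at $mbt$. By Ville's inequality, with probability at least $1-\delta$ we have $Z_k\le e^u$ whenever $t_k\le t$. Assume this from now on.

A family born in iteration $k$ is given the birth time $t_{k+1}$. Take one of generation $g\ge2$, born by time $t$; for $g=1$ there is nothing to prove. Let $s_1<\dots<s_g\le t$ be the birth times along its line of descent, and put $c_i=1-ema_i(s_{i+1}-s_i)$. The member of generation $l+1$ is born with weight $\exp(c_1+\dots+c_l)$. Hence $c_1+\dots+c_l\le u$ for all $l\le g-1$. Since $1/a_i$ is positive and non-increasing, summation by parts gives
\begin{align*}
\sum_{i=1}^{g-1}\frac1{a_i}-em(s_g-s_1)=\sum_{i=1}^{g-1}\frac{c_i}{a_i}\le\frac u{a_1}\quad,
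\end{align*}
which implies \eqref{eqn:speed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:clock}, it suffices to show that $t_\infty=\infty$ almost surely. This holds by definition if the run stops.

(i) Let $R_0=\max_{X^0}\rho$. Then $|\partial W^k|\le(N_0+2mk)\,a(R_0+2rk)$. If the run does not stop, then by Remark \ref{rmk:scale}
\begin{align*}
t_\infty\ge\sum_k\frac{\tau(k)}{(N_0+2mk)\,a(R_0+2rk)}=\infty\quad.
\end{align*}

(ii) Since $\sum_g1/a_g=\infty$, inequality \eqref{eqn:speed} bounds $g$. Apply Lemma \ref{lem:speed} for each integer $t$, and let $\delta\to0$. Almost surely on $\{t_\infty<\infty\}$, all exploration points then lie in a bounded set. Its closure is compact, so by (S) there are finitely many of them. But on this event the run does not stop and $\sum\tau_k=\infty$, so by Lemma \ref{lem:count} there are almost surely infinitely many. Hence $\PP(t_\infty<\infty)=0$.
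\end{proof}

\subsection{Curvature Conditions and the Global Optimum}

For a non-decreasing function $\kappa:[0,\infty)\to[0,\infty)$, let
\begin{align*}
a_\kappa(s):=\Big(\frac{\sinh(r\kappa(s))}{\kappa(s)}\Big)^{n-1}\quad.
\end{align*}

\begin{corollary}
\label{cor:ricci}
If $M$ is complete and $\Ric\ge-(n-1)\kappa(\rho)^2$, then Theorem \ref{thm:main} holds with $a_\kappa$ in place of $a$. In particular, if $\inf_k\tau(k)>0$, the run is almost surely exhaustive when, outside a compact set,
\begin{align}
\label{eqn:threshold}
\Ric\ge-\frac{(\log\log\rho)^2}{(n-1)r^2}\quad,\qquad\text{or $f$ is confining and}\quad\Ric\ge-\frac{(\log\rho)^2}{(n-1)r^2}\quad.
\end{align}
\end{corollary}
\begin{proof}
By (G1) we may take $a(s)=\omega a_\kappa(s+r)$, and Remark \ref{rmk:scale} applies. For $\lambda>0$ and large $s$,
\begin{align}
\label{eqn:profiles}
\begin{aligned}
\kappa(s)&=\frac{\lambda\log\log s}{(n-1)r}&&\text{gives}&a_\kappa(s)&\asymp\frac{(\log s)^\lambda}{(\log\log s)^{n-1}}\quad,\\
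\kappa(s)&=\frac{\lambda\log s}{(n-1)r}&&\text{gives}&a_\kappa(s)&\asymp\frac{s^\lambda}{(\log s)^{n-1}}\quad.
\end{aligned}
\end{align}
The series $\sum1/(ka_\kappa(k))$ in the first case, and $\sum1/a_\kappa(k)$ in the second, diverge exactly when $\lambda\le1$.
\end{proof}

A single run locates the optimum only up to the scale $r$. Running several scales removes this restriction, and needs no assumption on the geometry.

\begin{corollary}
\label{cor:optimum}
Every connected $M$, complete or not, has radius functions $j^{(i)}\le2^{-i}$, $i\ge1$, whose search spheres have area at most $1$. Interleave one run for each $i$, so that each gets infinitely many turns. If $\sum\tau(k)/k=\infty$ and $f$ is continuous, the best expected fitness tends to $\sup_Mf$ almost surely.
\end{corollary}
\begin{proof}
On a compact set, every sufficiently small constant radius is admissible and gives spheres of area at most $1$. Define $j^{(i)}$ piecewise along an exhaustion by compact sets. By Theorem \ref{thm:main}(i) with $a\equiv1$, all the runs are almost surely exhaustive. By Proposition \ref{prop:finite}, the best fitness eventually reaches $\inf_{B(z,3\cdot2^{-i})}f$, for each $z$ and $i$. This tends to $f(z)$ as $i\to\infty$.
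\end{proof}

\section{Rate of Convergence of Extended RSDFO}
\label{sec:rate}

Throughout this section $M$ is complete, $j\equiv r$, and for some $v>0$
\begin{align}
\label{eqn:bg}
\Ric\ge-(n-1)/r^2\quad,\qquad\vol B(x,r)\ge vr^n\quad\text{for all }x\in M\quad.
\end{align}
The positive constants $c,C$ depend only on $n$, $m$ and $v$, and may change from line to line.

\begin{theorem}
\label{thm:rate}
Suppose $\tau(k)\ge\tau_*>0$ for all $k$, and $o\in X^0\subset B(o,R)$ with $R\ge r$. Let $T$ be the first $k$ such that every point of $B(o,R)$ is within distance $r$ of $W^k$. Let $\delta\in(0,1)$ and $\ell=R+r\log(1/\delta)$. For every core, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For arbitrary $f$, $\quad T\le N_0\exp\big(C\ell/(r\tau_*)\big)$.
\item[(ii)] For $R$-confining $f$, $\quad\displaystyle T\le\frac C{\tau_*}\Big(\frac{V(C\ell)}{r^n}+\log\frac1\delta\Big)$.
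\end{enumerate}
If $f$ is $L$-Lipschitz and has a maximizer in $B(o,R)$, then $E^T_{\max}\ge\max f-3Lr$.
\end{theorem}
\begin{proof}
The last assertion holds because some search ball of $W^T$ lies within the ball of radius $3r$ about the maximizer.

Rescale so that $r=1$. By (G1) we may take $a$ to be a constant depending on $n$. Also by (G1), balls of radius $1/4$ have volume at least $c$, and $V(s)\le Ce^{(n-1)s}$. So a $\frac12$-separated subset of $B(o,s)$ has at most $CV(s+1)$ points.

\medskip\noindent\underline{Claim:} If $d(z,W^k)\ge\frac12$, then $A_k:=\partial W^k\cap B\big(z,d(z,W^k)+\frac12\big)$ has $|A_k|\ge c$.

\medskip\noindent\underline{Proof:} We use Gromov's shadow argument (see \cite{CGT}). Let $p$ be a point of $W^k$ nearest to $z$. Let $z'$ be the point at distance $\frac12$ from $p$ on a minimizing geodesic from $z$ to $p$. Then $d(z',W^k)=\frac12$ and $\partial W^k\cap B(z',1)\subset A_k$. The point $p$ lies on some search sphere, so it belongs to a ball $B'\subset W^k$ of radius $\frac14$, and $B'\subset B(z',1)$.

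Let $\Theta$ be the set of directions at $z'$ whose geodesics meet $B'$ before the cut time. Such a geodesic first meets $W^k$ at a time $s(\theta)\in[\frac12,1]$, at a point of $A_k$. By (G1), $J_{z'}(t,\theta)\le CJ_{z'}(s(\theta),\theta)$ for $s(\theta)\le t\le1$ up to the cut time. Hence by (G3),
\begin{align*}
c\le\vol B'\le C\int_\Theta J_{z'}(s(\theta),\theta)\,d\theta\le C|A_k|\quad.\qquad\blacksquare
\end{align*}

For $z\in B(o,R)$, let $\sigma_z$ be the first $k$ with $d(z,W^k)<\frac12$. Let $G_k$ be the event that $k<\sigma_z$ and $\nu_k(A_k)\ge1$. Each occurrence lowers $d(z,W^k)$ by at least $\frac12$, so there are at most $2R$ occurrences. By the claim and \eqref{eqn:clock}, $\PP(G_k\mid\FF_k)\ge ch_k$ on $\{k<\sigma_z\}$. Lemma \ref{lem:count} gives $c\,t_{\sigma_z}\le4R+2u$ with probability at least $1-e^{-u}$.

Take a maximal $\frac12$-separated subset of $B(o,R)$. It has at most $e^{CR}$ points, and $T$ is at most the largest of their times $\sigma_z$. A union bound with $u=CR+\log(3/\delta)$ shows that, with probability at least $1-\delta/3$,
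\begin{align}
\label{eqn:tT}
t_T\le t:=C\ell\quad.
\end{align}
Here $T=\infty$ is not yet excluded. Note that the run has not stopped at any $k<T$.

(i) On the event \eqref{eqn:tT},
\begin{align*}
t\ge\frac{\tau_*}a\sum_{k<T}\frac1{N_0+2mk}\ge\frac{\tau_*}{2ma}\log\Big(1+\frac{2mT}{N_0}\Big)\quad,
\end{align*}
which is the stated bound.

(ii) Apply Lemma \ref{lem:speed} with this $t$ and with $\delta/3$. There $b\le CV(R+3)\le e^{CR}$, so $u\le C\ell$, and \eqref{eqn:speed} gives $g\le C\ell$. Together with \eqref{eqn:tT}, this places all exploration points of the iterations $k<T$ in $B(o,C\ell)$. Points from different iterations are at distance at least $1$. So at most $CV(C\ell)$ iterations $k<T$ have $\nu_k\ge1$. Lemma \ref{lem:count} for the events $\{\nu_k\ge1\}$ now gives
\begin{align*}
\tau_*T\le2CV(C\ell)+2\log(3/\delta)\quad,
\end{align*}
except on a further event of probability at most $\delta/3$. Since $V(C\ell)\ge v$, this is the stated bound.
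\end{proof}

\subsection{Comparison with Arbitrary Black-Box Methods}

With fixed sample sizes, an iteration uses a bounded number of evaluations of $f$, and the best point sampled has value at least $E^k_{\max}$. So Theorem \ref{thm:rate} can be compared with the classical hidden-peak bound \cite{NY}, which here reads as follows.

\begin{proposition}
\label{prop:minimax}
Let $R\ge8r$ and $W^0=B(o,r)$. Suppose a randomized method makes at most $q$ evaluations, anywhere in $M$. Suppose that for every $L$-Lipschitz $R$-confining $f$, it returns with probability at least $\frac12$ a point of value at least $\max f-3Lr$. Then $q+1\ge cV(R/2)/r^n$.
\end{proposition}
\begin{proof}
Let $Y$ be a maximal $8r$-separated subset of $B(o,R/2)$. By (G1), $\#Y\ge cV(R/2)/r^n$. For $z\in Y$ put
\begin{align*}
f_0=\max\{-Lr,\,-L(\rho-R)_+\}\quad,\qquad f_z=\max\{f_0,\,L(4r-d(z,\cdot))\}\quad.
\end{align*}
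Each $f_z$ is $L$-Lipschitz and has maximum $4Lr$. It is $R$-confining, since $\{f_z\ge0\}=B(o,R)$. It equals $f_0\le0$ outside the open ball $U_z$ of radius $4r$ about $z$, and these balls are disjoint.

Fix the random seed and run the method on $f_0$. Its queries and its output meet at most $q+1$ of the balls $U_z$. For every other $z$, the run on $f_z$ is identical and fails. Averaging over $z$ and the seed gives $\frac12\le(q+1)/\#Y$.
\end{proof}

Suppose $V(2s)\le C'V(s)$ for all $s\ge r$, as holds for example when $\Ric\ge0$. Then $V(CR)$ and $V(R/2)$ are comparable. For fixed $\delta$ and $\tau_*$, Extended RSDFO with Monte Carlo fitness is therefore minimax optimal up to a constant factor on Lipschitz confining objectives.

\subsection{Jacob's ladder}

Give Jacob's ladder, the two-sided infinite connected sum of tori, any smooth metric invariant under the shift by one torus. It is then a $\mathbb{Z}$-cover of a closed surface. So for all small $r$, the choice $j\equiv r$ is admissible and \eqref{eqn:bg} holds with a fixed $v$. Moreover $V(s)\asymp s$ for $s\ge1$.

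By Theorem \ref{thm:main}, the run is almost surely exhaustive for every objective if $\sum\tau(k)/k=\infty$, and for every confining objective if $\sum\tau(k)=\infty$. The function minimized in \cite[Section 9.4]{FT} has bounded sublevel sets, so it is confining after a change of sign.

Now let $f$ be $L$-Lipschitz and $R$-confining with $R\ge1$, let $\varepsilon/L$ be small, and take $r=\varepsilon/(3L)$. By Theorem \ref{thm:rate}(ii), with probability at least $1-\delta$ we have $E^k_{\max}\ge\max f-\varepsilon$ after
\begin{align*}
O\Big(\frac{(R+\log(1/\delta))\,L^2}{\tau_*\,\varepsilon^2}\Big)
\end{align*}
iterations. By Proposition \ref{prop:minimax}, every method needs on the order of $RL^2/\varepsilon^2$ evaluations.

\section{Sharpness of the Convergence Tests}
\label{sec:sharp}

In this section we show that the algorithm can fail as soon as a test fails. For arbitrary objectives the cause is a local search that climbs towards infinity and leaves a long boundary behind it. For confining objectives the cause is the exploration itself.

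\subsection{Model Manifolds}

A \textbf{profile} is a function $\kappa$ on $[0,\infty)$ that is either identically zero, or smooth, positive, non-decreasing, Lipschitz and constant near $0$. Let $\psi''=\kappa^2\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. Let $M_\kappa$ be $\mathbb{R}^n$ with origin $o$ and metric $d\rho^2+\psi(\rho)^2g_{S^{n-1}}$. We take $j\equiv r$.

\begin{lemma}
\label{lem:model}
$M_\kappa$ is complete and simply connected, with non-positive curvature and $\Ric\ge-(n-1)\kappa(\rho)^2$. Let $r=1$, and let $W$ be the union of the balls about a finite set $X$. Suppose every point of $X$ is joined to some fixed $x_0\in X$ by a chain in $X$ with steps of length at most $1$, and $\rho(x_0)\ge10$. Put $D=\max_X\rho$ and $H=D-\rho(x_0)$. Then, with $c=c(n,\kappa)>0$,
\begin{align}
|\partial W|&\ge c\,(1+H)\,a_\kappa(H/2)\quad,\label{eqn:long}\\
|\partial W\cap\{\rho\ge D+\tfrac12\}|&\ge c\,a_\kappa(D)\qquad\text{if }\kappa\not\equiv0\quad.\label{eqn:tip}
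\end{align}
\end{lemma}
\begin{proof}
See \ref{app:model}.
\end{proof}

We use the following \textbf{basic version} of Extended RSDFO. Take $N_{random}=N_{cull}=1$ and $X^0=\{x_0\}$. Iteration $k$ draws an exploration point with probability $\tau(k)$, and otherwise draws the retained centroid. The drawn centroid $x$ produces the offspring $\exp_x(8w)$, where $w$ is uniform in the tangent ball of radius $r/8$. The fitness $E_x$ is the mean of $f(\exp_xw)$ under the same law. This core is \cite[Algorithm 2]{FT} with a fixed sampling density, one sample and step size $8$.

\subsection{Failure of Convergence}

\begin{theorem}
\label{thm:sharp}
Let $\kappa$ be a profile, $\tau(0)<1$ and $\delta>0$. Run the basic version on $M_\kappa$.
\begin{enumerate}
\item[(i)] Suppose $\sum\tau(k)/(ka_\kappa(k))<\infty$. There are a starting point $x_0$ and a smooth $f:M_\kappa\to[1,3]$, equal to $3$ on $B(o,3r)$, such that with probability at least $1-\delta$ no centroid ever lies in $B(o,5r)$ and $E^*\le2$.
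\item[(ii)] Suppose $\sum\tau(k)<\infty$ or $\sum1/a_\kappa(k)<\infty$. Then the same holds with $f$ confining.
\end{enumerate}
In particular, by \eqref{eqn:profiles}, neither curvature bound in \eqref{eqn:threshold} can be multiplied by any constant greater than $1$.
\end{theorem}
\begin{proof}
By rescaling and Remark \ref{rmk:scale}, we may take $r=1$. Let $R=\rho(x_0)\ge10$. Constants below do not depend on $R$. Lemma \ref{lem:model} applies to each $W^k$, and we write $D_k,H_k$ for its values of $D,H$.

Let $\sigma$ be the first iteration in which an exploration point falls in $B(o,6)$. Since $\rho\ge R-2k-1$ on $W^k$, we have $\sigma\ge(R-7)/2$. By \eqref{eqn:clock} and Lemma \ref{lem:area}, with $b=b(B(o,7))$,
\begin{align}
\label{eqn:hit}
\PP(\sigma<\infty)\le b\sum_{k\ge(R-7)/2}\EE[\one_{\sigma\ge k}\,h_k]\quad.
\end{align}
In each case we choose $f$ with $f\le2$ outside $B(o,4)$, and prove two things. First, on $\{\sigma\ge k\}$ every centroid in $X_A^k$ has $\rho>5$. Second, $\PP(\sigma<\infty)\to0$ as $R\to\infty$. These give the theorem.

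\medskip\noindent\textbf{Case (i).} Let $f=\phi(\rho)$, where $\phi:[0,\infty)\to[1,3]$ is smooth and Lipschitz, equals $3$ on $[0,3]$, and is strictly increasing on $[4,\infty)$ with values in $[1,2]$ there. A centroid $x$ with $\rho(x)>5$ has $E_x=\phi(q)$ for a unique $q\ge4$, and $|q-\rho(x)|\le\frac18$. Let $q_k$ be this number for the retained centroid.

By induction, on $\{\sigma\ge k\}$ all centroids in $X_A^k$ have $\rho>5$, and $q_0\le\dots\le q_k$. Indeed, the retained centroid then has $\rho\ge R-\frac14$, so its offspring has $\rho>5$. The offspring of an exploration point outside $B(o,6)$ also has $\rho>5$.

By convexity, $\rho(\exp_x(8w))\ge\rho(x)+\langle8w,\nabla\rho\rangle$. On $\{\sigma\ge k\}$, with conditional probability at least $p=p(n,\tau(0))>0$, the retained centroid is drawn and $\langle8w,\nabla\rho\rangle\ge\frac12$. In that case $q_{k+1}\ge q_k+\frac14$. Defining $\beta>0$ by $e^{-2\beta}=1-p(1-e^{-1/4})$, we obtain by induction
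\begin{align}
\label{eqn:runaway}
\EE\big[\one_{\sigma\ge k}\,e^{-(q_k-q_0)}\big]\le e^{-2\beta k}\quad.
\end{align}
Since $H_k\ge q_k-q_0-\frac14$, Markov's inequality gives $\PP(\sigma\ge k,\ H_k<\beta k-\frac14)\le e^{-\beta k}$. Apply \eqref{eqn:long}, using only $|\partial W^k|\ge c$ on this exceptional event and when $\beta k<\frac12$. For $k\ge1$ this yields
\begin{align}
\label{eqn:hk}
\EE[\one_{\sigma\ge k}\,h_k]\le C\tau(k)\Big(\frac1{k\,a_\kappa(\beta k/4)}+e^{-\beta k}\Big)\quad.
\end{align}
The right side is summable by Remark \ref{rmk:scale}. So \eqref{eqn:hit} is bounded by the tail of a convergent series, and tends to $0$.

\medskip\noindent\textbf{Case (ii).} Choose a smooth $f:M_\kappa\to[1,3]$ that equals $3$ on $B(o,3)$, equals $2$ on $B(x_0,1)$, is at most $2$ outside $B(o,4)$, and equals $1$ outside $B(o,4)\cup B(x_0,2)$. It is confining.

The retained centroid always has fitness at least $2$. If it has $\rho>5$, its ball must meet $B(x_0,2)$, so its offspring lies in $B(x_0,4)$ and has $\rho>5$. By induction, on $\{\sigma\ge k\}$ all centroids in $X_A^k$ have $\rho>5$.

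If $\sum\tau(k)<\infty$, then $\PP(\sigma<\infty)\le\sum_{k\ge(R-7)/2}\tau(k)\to0$.

If $\sum1/a_\kappa(k)<\infty$, then $\kappa\not\equiv0$, and we follow the outermost ball, as in the greedy argument of \cite{PP}. The function $G(s)=\sum_{i\ge0}1/a_\kappa(s+i/2)$ is finite, non-increasing, and tends to $0$. By \eqref{eqn:clock} and \eqref{eqn:tip}, we have $D_{k+1}\ge D_k+\frac12$ with conditional probability at least $ch_ka_\kappa(D_k)$. In that case $G(D_k)-G(D_{k+1})\ge1/a_\kappa(D_k)$. Since $D_k$ never decreases,
\begin{align*}
\EE[G(D_k)-G(D_{k+1})\mid\FF_k]\ge ch_k\quad.
\end{align*}
Summing gives $c\,\EE t_\infty\le G(R)$, and \eqref{eqn:hit} gives $\PP(\sigma<\infty)\le bG(R)/c\to0$.
\end{proof}

\subsection{Exponentially Slow Convergence in Euclidean Space}

The objective of Case (i) also shows that Theorem \ref{thm:rate}(i) has the right dependence on $R$, $r$ and $\tau_*$.

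\begin{theorem}
\label{thm:slow}
For $\delta\in(0,1)$ there are $c_1,C_1>0$, depending only on $n$ and $\delta$, with the following property. Run the basic version on $\mathbb{R}^n$ with $\tau\equiv\tau_*\le\frac12$ and the Lipschitz objective $f=\phi(\rho/r)$, starting at $\rho(x_0)=R\ge C_1r$. With probability at least $1-\delta$, no centroid lies in $B(o,5r)$ during the first $\lfloor\exp(c_1R/(r\tau_*))\rfloor$ iterations.
\end{theorem}
\begin{proof}
Take $r=1$ and keep the notation of Case (i). Since $\tau_*\le\frac12$, its constants can be chosen to depend only on $n$. Put $\Phi_k=\sum_{x\in X_A^k}e^{-\rho(x)}$ and $\gamma=2e^2\omega$.

An exploration point on $S_x$ and its offspring add at most $2e^{2-\rho(x)}$ to $\Phi_k$. On $\{\sigma\ge k\}$, an offspring of the retained centroid adds at most $e^{2-q_k}$. So on this event, by \eqref{eqn:clock},
\begin{align*}
\EE[\Phi_{k+1}\mid\FF_k]\le(1+\gamma h_k)\Phi_k+e^{2-q_k}\quad.
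\end{align*}
Let $N\ge1$ and $N'=\min(N,\sigma+1)$. Multiply by $e^{-\gamma t_{k+1}}$, sum over $k<N'$, and use \eqref{eqn:runaway} with $q_0\ge R-\frac18$. This gives the first bound below. The second follows from \eqref{eqn:hk} and $h_0\le C\tau_*$:
\begin{align*}
\EE\big[e^{-\gamma t_{N'}}\Phi_{N'}\big]\le Ce^{-R}\quad,\qquad\EE t_{N'}\le C\tau_*(1+\log N)\quad.
\end{align*}
If $\sigma<N$, then $\Phi_{N'}\ge e^{-6}$. So either $\gamma t_{N'}>R/2$ or $e^{-\gamma t_{N'}}\Phi_{N'}\ge e^{-6-R/2}$. By Markov's inequality,
\begin{align*}
\PP(\sigma<N)\le\frac{C\tau_*(1+\log N)}R+Ce^{-R/2}\quad.
\end{align*}
For $\log N\le c_1R/\tau_*$, this is at most $\delta$ once $c_1$ is small and $R$ is large.
\end{proof}

\section{Conclusion}

We have extended the convergence theorem of Fong and Ti\v{n}o in three respects.
\begin{enumerate}
\item \textbf{Convergence without compactness:} Compactness and exploration in every iteration are replaced by the series tests of Theorem \ref{thm:main}. For an arbitrary core the conclusion is density of the explored region. We obtain exact covering and finite attainment of $E^*$ for confining objectives when local searches terminate.

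\item \textbf{Sharp conditions:} For every profile $\kappa$ and every schedule with $\tau(0)<1$, the tests are necessary and sufficient for convergence on all complete manifolds with $\Ric\ge-(n-1)\kappa(\rho)^2$. The thresholds are of order $(\log\log\rho)^2$ for arbitrary objectives and $(\log\rho)^2$ for confining ones, with exact constants.

\item \textbf{Rates:} For Lipschitz confining objectives, the algorithm is minimax optimal on doubling manifolds of bounded geometry, including Jacob's ladder. Without confinement it can be exponentially slow. These are worst-case bounds, with constants that depend on the dimension. Without doubling, a gap between $V(R/2)$ and $V(CR)$ remains.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:area}}
\label{app:area}

Assign each point of the set to be measured to one $x\in X\cap K$ on whose sphere it lies, using a fixed order. Let $\Theta_x$ be the set of unit vectors $\theta$ for which $\exp_x(j_x\theta)$ is assigned to $x$.

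We claim that the points $\exp_x(t\theta)$, with $x\in X\cap K$, $\theta\in\Theta_x$ and $0<t<j_x$, are all distinct. Suppose $\exp_x(t\theta)=\exp_{x'}(t'\theta')$, and let $p,p'\in\partial W$ be the endpoints of the two radii. We may assume $j_{x'}-t'\le j_x-t$. Follow the first radius from $x$ to the common point, and then the second radius to $p'$. This path has length at most $j_x$. But $d(x,p')\ge j_x$, because $p'$ is not interior to $W$. So the path is minimizing, has length $j_x$, and has no corner. Hence $p'=p$ and $x'=x$. Injectivity of $\exp_x$ on the open ball of radius $j_x$ gives $(t',\theta')=(t,\theta)$, which proves the claim.

By (G1), for $j_x/2\le t\le j_x$ we have $J_x(j_x,\theta)\le(2\cosh(\kappa r/2))^{n-1}J_x(t,\theta)$. By the area formula, the area in question is therefore at most
\begin{align*}
\sum_x\int_{\Theta_x}J_x(j_x,\theta)\,d\theta\le\frac2{j_0}\Big(2\cosh\frac{\kappa r}2\Big)^{n-1}\sum_x\int_{\Theta_x}\int_{j_x/2}^{j_x}J_x(t,\theta)\,dt\,d\theta\quad.
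\end{align*}
By the claim, the last sum is the volume of a subset of $K^r$. \qed

\section{Proof of Lemma \ref{lem:model}}
\label{app:model}

\textbf{The flat case.} Let $\kappa\equiv0$, so that $a_\kappa\equiv1$. If $H=0$, project onto any hyperplane; the image of $\partial W$ contains a unit $(n-1)$-ball. Otherwise, take the direction from $x_0$ to a point of $X$ with $\rho=D$, and measure the coordinate in this direction from $x_0$. Along a chain it rises from $0$ to at least $H$ in steps of at most $1$. So for each integer $0\le i\le H/4$, some point of $X$ has coordinate in $[4i,4i+1]$. Project onto a hyperplane containing this direction. The balls about these points project to disjoint unit $(n-1)$-balls, and $\partial W$ has the same projection as $W$. This gives \eqref{eqn:long}.

\textbf{Curvature.} Now let $\kappa>0$, with Lipschitz constant $\Lambda$. The metric is hyperbolic near $o$, hence smooth, and it is complete because all radial geodesics extend indefinitely. Its sectional curvatures at radius $s$ lie between the radial value $-\kappa(s)^2$ and the value $-\mu(s)^2$, where
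\begin{align*}
\mu(s)^2:=\frac{\psi'(s)^2-1}{\psi(s)^2}=\frac1{\psi(s)^2}\int_0^s\kappa^2\,(\psi^2)'\quad.
\end{align*}
The last expression is an average of $\kappa^2$ over $[0,s]$, so $\kappa(0)\le\mu\le\kappa$. This proves the curvature assertions.

Also $\psi'/\psi\ge\mu\ge\kappa(0)$, so $\psi(s')/\psi(s)\le e^{-\kappa(0)(s-s')}$ for $s'\le s$. Jensen's inequality and integration by parts give
\begin{align*}
\mu(s)\ge\frac1{\psi(s)^2}\int_0^s\kappa\,(\psi^2)'=\kappa(s)-\int_0^s\frac{\kappa'\psi^2}{\psi(s)^2}\ge\kappa(s)-\frac\Lambda{2\kappa(0)}\quad.
\end{align*}

\textbf{One ball.} Let $\rho(x)=s\ge10$, and put $\mu_x=\max\{\kappa(0),\ \kappa(s)-\Lambda-\Lambda/(2\kappa(0))\}$. On $B_x$ the sectional curvatures are at most $-\mu_x^2$, and $\Delta\rho=(n-1)\psi'/\psi\ge(n-1)\mu_x$. By convexity, $\rho\ge s+\frac12$ on the cap
\begin{align*}
B_x^+:=\{\exp_x(t\theta):\ \|\theta\|=1,\ \langle\theta,\nabla\rho\rangle\ge\tfrac23,\ \tfrac34\le t\le1\}\quad.
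\end{align*}
Using (G2), the bound $\mu_x\ge\kappa(0)$, and then $0\le\kappa(s)-\mu_x\le C$, we get
\begin{align}
\label{eqn:cap}
\int_{B_x^+}\Delta\rho\ge c\mu_x\int_{3/4}^1\Big(\frac{e^{\mu_xt}}{\mu_x}\Big)^{n-1}dt\ge c\Big(\frac{e^{\mu_x}}{\mu_x}\Big)^{n-1}\ge c\,a_\kappa(s)\quad.
\end{align}

\textbf{The union.} We localize Yau's isoperimetric argument \cite{Yau}. Fix $s>0$. On each ray from $o$ that meets $W\cap\{\rho\ge s\}$, the last point of $W$ lies in $\partial W\cap\{\rho\ge s\}$. Let $t(\theta)$ be its radius. Since $\Delta\rho\,d\vol=(\psi^{n-1})'\,dt\,d\theta$ is non-negative, (G3) gives
\begin{align}
\label{eqn:flux}
|\partial W\cap\{\rho\ge s\}|\ge\int\psi(t(\theta))^{n-1}d\theta\ge\int_{W\cap\{\rho\ge s\}}\Delta\rho\quad.
\end{align}
Taking $s=D+\frac12$, and applying \eqref{eqn:cap} to a point of $X$ with $\rho=D$, proves \eqref{eqn:tip}.

Finally let $I=\lfloor H/4\rfloor$. By the chain condition, for each integer $0\le i\le I$ some point of $X$ has $\rho-\rho(x_0)\in[4i,4i+1]$. The balls about these points are disjoint. At least $(I+1)/2$ of them have $i\ge I/2$, and their centres satisfy $\rho\ge10+2I\ge H/2$. Summing \eqref{eqn:cap} over these balls, and using \eqref{eqn:flux} with $s=1$, proves \eqref{eqn:long}. \qed

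\end{document}
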